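# CALMNESS AND AUGMENTED LAGRANGE MULTIPLIERS IN NONCONVEX PROGRAMS WITH A RANDOM LINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex program has an exact nonsmooth penalty function if it is calm, whereas a global saddle point of its quadratic augmented Lagrangian requires a stronger, second order kind of stability. We show that a random linear term in the objective removes the difference at polynomial cost. The setting is minimization over a compact set, with an optimal solution in the interior and data whose second derivatives are Hölder continuous.

For equality constraints, the penalty parameter needed for a saddle point is, with high probability, bounded by a polynomial in the modulus of calmness, the dimension, the size of the data and the reciprocal distance to the boundary. The degree depends only on the Hölder exponent. The equations are not perturbed, their number is unrestricted, and no constraint qualification or second order condition is assumed. With a fixed parameter of this size, and with its subproblems solved globally, the multiplier method converges linearly. For inequality constraints the saddle-point bound also involves their number and the smallest nonzero slack, and an example shows that the slack cannot be left out.

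## 1. Introduction

Let $S\subset R^n$ be compact, and let $f_0$ and $f=(f_1,\dots,f_m)$ be smooth functions, not necessarily convex. For $c\in R^n$ and $u\in R^m$, consider the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize } f_0(x)-c\cdot x \text{ over } x\in S, \text{ subject to}\\
&f_i(x)\le u_i\quad(1\le i\le k),\qquad f_i(x)=u_i\quad(k<i\le m).
\end{aligned}
$$

Denote its optimal value by $p(u)$. Let $Z(x)$ be the set of $z\in R^m$ such that $x$ satisfies the constraints with right side $u+z$. The ordinary Lagrangian is $L_0(x,y)=f_0(x)-c\cdot x+y\cdot(f(x)-u)$. The augmented Lagrangian of Hestenes [13], Powell [16] and Rockafellar [17] is

$$
L(x,y,r)=f_0(x)-c\cdot x+\min_{z\in Z(x)}\{y\cdot z+r|z|^2\}. \tag{1.1}
$$

Suppose (P) is feasible. A pair $(y,r)$ forms a global saddle point of $L$ with the optimal solutions exactly when

$$
p(u+z)\ge p(u)-y\cdot z-r|z|^2\quad\text{for all } z\in R^m. \tag{1.2}
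$$

By [17, Thm. 5], such a pair exists if and only if (P) is *stable of degree* 2, meaning that $p$ has a local $C^2$ minorant touching it at $u$. Let $r^*$ be the infimum of $r$, and $R^*$ the infimum of $|y|+r$, over the pairs with $r\ge0$ that satisfy (1.2).

A weaker requirement is that, for some $K\ge0$,

$$
p(u+z)\ge p(u)-K|z|\quad\text{for all } z\in R^m. \tag{1.3}
$$

This is *calmness* [5], [6]. It says that $K$ times the norm of the constraint violation is an exact penalty. Let $K^*$ be the least such $K$. Each of $r^*,R^*,K^*$ is $+\infty$ if its defining condition cannot be met.

In [17], Rockafellar expressed the expectation that most problems are stable of degree 2 and can therefore be solved with a bounded penalty parameter. His criterion for such stability assumes second order sufficiency at the unknown solution, and his Example 2 is calm without being stable of degree 2. Boundedness alone does not settle the computational question, because a finite parameter may still be exponentially large. We ask here how large the parameter typically has to be.

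Existence of saddle points has since been studied in many settings, for instance by Shapiro and Sun [19] and Dolgopolik [7]. The closest earlier result on typical problems is that of Spingarn and Rockafellar [21]: for sufficiently smooth data, the strong second order conditions hold for almost all perturbations of objective and constraints. Drusvyatskiy, Ioffe and Lewis [8] obtained semialgebraic versions, and [9] treats generic strict complementarity. These results are qualitative. Polynomial estimates under random perturbation, in the sense of the smoothed analysis of Spielman and Teng [20], are known for the condition number of linear programs [10] and for optimality and feasibility gaps in binary programs [1]. We know of no earlier polynomial estimate of $r^*$ for general nonconvex constraints.

The following assumptions are in force throughout.

**(A)** Numbers $N\ge2$ and $0<\alpha\le1$ are given, with $n\le N$ and $k\le N$. The set $S$ lies in a closed ball $\Omega$ about the origin, of positive radius at most $N$. Within distance 1 of $\Omega$, the maps $f_0$ and $f$ are of class $C^2$, their first and second derivatives have operator norm at most $N$, and their second derivatives are $\alpha$-Hölder with constant $N$. The vector $c$ is uniformly distributed on $[-\frac12,\frac12]^n$.

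A smaller random term is accommodated by rescaling the objective, and a smaller failure probability by increasing $N$. Until §5, the vector $u$ is fixed and arbitrary. The letter $C$ denotes absolute constants, which we do not optimize.

The *clearance* $\rho(x)$ of a feasible point is the minimum of 1, the distance from $x$ to the complement of $S$, and the slacks of the inequalities inactive at $x$. A *multiplier* at $x$ is a vector $y$ satisfying the usual Kuhn–Tucker conditions there.

The objective varies by at most $4N^2$ on $S$, and $\min\{r|z|^2,4N^2\}\le2N\sqrt r\,|z|$. Hence (1.2) always gives

$$
K^*\le R^*+2N\sqrt{R^*}. \tag{1.4}
$$

Our main result is a converse (Theorem 2 and Corollary 2.1). With probability at least $1-1/N$, every optimal solution $\bar x$ satisfies

$$
R^*\le\bigl(N+K^*+1/\rho(\bar x)\bigr)^{C/\alpha}. \tag{1.5}
$$

Thus, for equality constraints and a solution away from the boundary of $S$, smooth and nonsmooth exact penalization are polynomially equivalent.

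When $K^*$ and $1/\rho(\bar x)$ are at most $N$, we also obtain an inverse polynomial lower bound on the nonzero singular values of the active Jacobian (Theorem 3). For equality constraints this yields global linear convergence of the multiplier method with a fixed polynomial parameter (Theorem 4). Examples show that the exponent in (1.5) must have order $1/\alpha$, and that the slacks cannot be dropped from $\rho$. Random right sides are treated in §5.

The difficulty is the following. It is easy to see that a random linear term makes an exact penalty function grow quadratically. In the absence of a constraint qualification, however, growth only gives second order conditions in which the multiplier depends on the direction [4], while a saddle point needs a single multiplier. Moreover, the Jacobian could have singular values of every order of magnitude, so there is no evident way to separate the dependent constraints from the others. We show in §2 that the growth also dominates the Bregman distance of any sufficiently small convex function chosen in advance. Applied to a smoothed sum of the singular values of the Jacobian, this forces nearly dependent constraints to be nearly dependent to second order.

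## 2. Isolation of minima by a random linear term

For a differentiable function $\psi$, write

$$
D_\psi(x,x')=\psi(x)-\psi(x')-\nabla\psi(x')\cdot(x-x').
$$

The next theorem is a continuous relative of the isolation lemma of [15]. For quadratic $\psi$, its proof is the Alexandrov–Bakelman–Pucci contact set argument, as used for example in [18]. What matters for us is that the estimate involves no upper bound on $\nabla^2\psi$.

We use Rademacher's theorem, the density theorem and the area formula [11]. All sets whose measure is estimated below arise by countable operations from closed conditions on compact sets, and so are Borel.

**THEOREM 1.** *Let $\varphi$ be continuous on a nonempty compact set $S\subset\Omega$. Let $\psi$ be of class $C^2$ near $\Omega$ and strongly convex on $\Omega$, with $|\nabla\psi|\le\varepsilon$ there. With probability at least $1-2n\varepsilon$, there is a point $\bar x\in S$ such that*

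$$
\varphi(x)-c\cdot x\ge\varphi(\bar x)-c\cdot\bar x+D_\psi(x,\bar x)\quad\text{for all }x\in S. \tag{2.1}
$$

*Proof.* We may assume $\varepsilon<\frac12$. Let $\Gamma$ be the closed set of all $c\in R^n$ for which such a point exists. The point is unique; call it $x(c)$. Adding the inequalities (2.1) for $c,c'\in\Gamma$ gives

$$
(c'-c)\cdot(x(c')-x(c))\ge\bigl(\nabla\psi(x(c'))-\nabla\psi(x(c))\bigr)\cdot(x(c')-x(c)). \tag{2.2}
$$

By strong convexity, $x(\cdot)$ is Lipschitz on $\Gamma$. Extend it to a Lipschitz map from $R^n$ into $\Omega$, and put $T(c)=c-\nabla\psi(x(c))$.

We have $T(\Gamma)=R^n$. Indeed, given $c'$, let $\bar x$ minimize $\varphi(x)-\psi(x)-c'\cdot x$ over $S$. Then (2.1) holds for $c=c'+\nabla\psi(\bar x)$, and $T(c)=c'$.

Almost every $c\in\Gamma$ is a density point of $\Gamma$ at which $x(\cdot)$ has a derivative $J$. With $P=\nabla^2\psi(x(c))$, inequality (2.2) implies $h\cdot Jh\ge Jh\cdot PJh$ for all $h$. In the norm defined by $\|h\|^2=h\cdot P^{-1}h$, therefore,

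$$
\|h-PJh\|^2=\|h\|^2-2h\cdot Jh+Jh\cdot PJh\le\|h\|^2.
$$

It follows that $|\det\nabla T|\le1$ almost everywhere on $\Gamma$.

Since $|T(c)-c|\le\varepsilon$, the image of $\Gamma\cap[-\frac12,\frac12]^n$ contains a cube of side $1-2\varepsilon$. By the area formula, the probability of $\Gamma$ is at least $(1-2\varepsilon)^n\ge1-2n\varepsilon$. ∎

**COROLLARY 1.1.** *Let $G$ be a $C^2$ map from a neighborhood of $\Omega$ into a finite-dimensional normed space, with first and second derivatives bounded on $\Omega$ by $\Lambda_1\ge1$. Let $\omega$ be a convex $C^2$ function on that space with Lipschitz constant $\Lambda_2\ge1$. Let $0<\delta<1$. With probability at least $1-\delta$, the function $\varphi(x)-c\cdot x$ has a unique minimizer $\bar x$ over $S$, and its excess $e(x)$ over the minimum satisfies*

$$
|x-\bar x|^2+D_\omega(G(x),G(\bar x))\le\frac{10N^2\Lambda_1\Lambda_2}{\delta}\,e(x)\quad\text{for all }x\in S. \tag{2.3}
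$$

*Proof.* Put $\Lambda=\Lambda_1\Lambda_2$ and $\psi(x)=t[\omega(G(x))+2\Lambda|x|^2]$, where $t=\delta/(10N^2\Lambda)$. Taylor's formula for $G$ gives

$$
D_{\omega\circ G}(x,x')\ge D_\omega(G(x),G(x'))-\tfrac12\Lambda|x-x'|^2.
$$

So $\psi$ is strongly convex, and $D_\psi(x,\bar x)/t$ majorizes the left side of (2.3). Also $|\nabla\psi|\le5tN\Lambda\le\delta/2n$, and Theorem 1 applies. ∎

We shall use the following function $\omega$. For an $m\times n$ matrix $B$ and $\lambda>0$, set

$$
\hat B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad
\omega_\lambda(B)=\operatorname{tr}\,(\hat B^2+\lambda^2\mathrm{Id})^{1/2}.
$$

**LEMMA.** *The function $\omega_\lambda$ is smooth and convex, and has Lipschitz constant $2n$ for the operator norm. Suppose $w,\xi$ are unit vectors, $\beta\ge1$, and $|B^Tw|$, $|B\xi|$, $\|E\|$ are all at most $\beta\lambda$. Then*

$$
(w\cdot E\xi)^2\le50\beta^4\lambda\,D_{\omega_\lambda}(B+E,B). \tag{2.4}
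$$

*Proof.* Put $g(t)=(t^2+\lambda^2)^{1/2}$. The derivative of $\omega_\lambda$ in the direction $E$ is $\operatorname{tr}(g'(\hat B)\hat E)$. This is at most $2n\|E\|$ in absolute value, because $|g'|\le1$ and $\hat E$ has rank at most $2n$.

Work in an orthonormal eigenbasis of $\hat B$, and write the eigenvalues as $\lambda\tan a_i$ with $|a_i|<\pi/2$. The Daleckii–Krein formula [3, §V.3] says that the derivative of $g'(\hat B)$ multiplies each entry $\hat E_{ij}$ by the divided difference of $g'$ at the corresponding eigenvalues. That difference is

$$
\frac{\sin a_i-\sin a_j}{\lambda(\tan a_i-\tan a_j)}
=\frac{\cos a_i\cos a_j\cos\frac12(a_i+a_j)}{\lambda\cos\frac12(a_i-a_j)}
\ge\frac{\cos^2a_i\cos^2a_j}{\lambda},
$$

with the limiting interpretation when $a_i=a_j$. Hence

$$
\nabla^2\omega_\lambda(B)(E,E)\ge\lambda^{-1}\sum_{i,j}\cos^2a_i\cos^2a_j\,\hat E_{ij}^2\ge0.
$$

Since $w\cdot E\xi=(w,0)\cdot\hat E(0,\xi)$, the Cauchy–Schwarz inequality yields

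$$
(w\cdot E\xi)^2\le\lambda\Bigl(1+\frac{|B^Tw|^2}{\lambda^2}\Bigr)\Bigl(1+\frac{|B\xi|^2}{\lambda^2}\Bigr)\nabla^2\omega_\lambda(B)(E,E).
$$

Apply this at each point of the segment from $B$ to $B+E$, where both factors in parentheses are at most $5\beta^2$. Integrating twice gives (2.4). ∎

## 3. From calmness to stability of degree 2

The only condition to be imposed on the problem, besides (A), is the following.

**(H)** Problem (P) is feasible, $K^*\le N$, and there is an optimal solution $\bar x$ with $\rho(\bar x)\ge1/N$.

**THEOREM 2.** *There is an absolute constant $C$ such that, with $\kappa=N^{C/\alpha}$, the following holds for all $c$ outside a set of probability at most $1/(2N)$. If* (H) *is satisfied, then:*

(a) *there is a multiplier $y$ at $\bar x$ with $|y|\le2N$ and with $y_i\ge1/\kappa$ for every active inequality;*

(b) *for every multiplier $y$ at $\bar x$ with $|y|\le20N$, and every $r\ge\kappa$,*

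$$
L(x,y,r)\ge p(u)+|x-\bar x|^2/\kappa\quad\text{for all }x\in S. \tag{3.1}
$$

*Proof.* Absorb $u$ into $f$, and write $v$ for the optimal value. In this proof and in that of Theorem 3, $O(t)$ denotes a quantity of norm at most $N^Ct$, with $C$ absolute. Introduce a small number $\eta>0$, and put

$$
\tau=\eta^{1/\alpha},\qquad\lambda=\tau\eta,\qquad h=\lambda\eta,\qquad\theta=h\eta. \tag{3.2}
$$

The constants in $O(\cdot)$ will not depend on $\eta$. We shall need finitely many inequalities of the form $O(\eta)\le1$, and we secure them all by taking $\eta=N^{-C_1}$ for a large absolute constant $C_1$. All the numbers in (3.2) then lie between $N^{-4C_1/\alpha}$ and $\eta$.

*Step 1: the exceptional set.* Let

$$
\varphi(x)=f_0(x)+N\min_{z\in Z(x)}|z|,
$$

and let $e(x)$ be the excess of $\varphi(x)-c\cdot x$ over its minimum on $S$. Under (H), the minimum equals $v$ and is attained at $\bar x$.

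Fix a smooth function $\chi$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Let $B(x)$ be the Jacobian of $f$, with its $i$th row multiplied by $\chi(Nf_i(x))$ for $i\le k$. The derivative $\nabla B$ is $O(1)$ and has $\alpha$-Hölder constant $O(1)$. Let $B_\tau(x)$ be the average of $B$ over the ball of radius $\tau$ about $x$. Then $B_\tau$ is of class $C^2$ near $\Omega$, and

$$
B_\tau-B=O(\lambda),\qquad\nabla B_\tau-\nabla B=O(\eta),\qquad\nabla^2B_\tau=O(\eta/\tau). \tag{3.3}
$$

The first estimate uses the symmetry of the ball. For the third, the divergence theorem expresses the derivative of $\nabla B_\tau$ as $n/\tau$ times a spherical average, in which $\nabla B(x)$ may be subtracted from $\nabla B$.

There is a number $M=N^C$, independent of $\eta$, such that with probability at least $1-1/(2N)$ the minimizer $\bar x$ of $\varphi(x)-c\cdot x$ is unique and satisfies, for all $x\in S$,

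$$
|x-\bar x|^2+\sum_{i\le k,\ f_i(\bar x)=0}|f_i(x)|\le Me(x), \tag{3.4}
$$

$$
D_{\omega_\lambda}(B_\tau(x),B_\tau(\bar x))\le M(\eta/\tau)\,e(x). \tag{3.5}
$$

To obtain (3.5), apply Corollary 1.1 with $G=B_\tau$, $\omega=\omega_\lambda$ and $\delta=1/(4N)$, noting that $\eta/\tau\ge1$.

For (3.4), apply it with the same $\delta$, with $G=f$ and with $\omega(z)=\sum_{i\le k}(z_i^2+j^{-2})^{1/2}$, where $j=1,2,\dots$. This gives (3.4) with $|f_i(x)|-1/j$ in place of $|f_i(x)|$, and with a constant independent of $j$. By Fatou's lemma, the probability that this happens for infinitely many $j$ is at least $1-\delta$. On that event (3.4) follows.

Assume from now on that (H), (3.4) and (3.5) hold.

*Step 2: multipliers.* The point $\bar x$ is an interior minimizer of $\varphi(x)-c\cdot x$. The penalty term is $N$ times the distance from $f(x)$ to the cone $R^k_-\times\{0\}$. At a point of this cone, the subgradients of the distance are the normal vectors of length at most 1. The first order condition therefore supplies a multiplier of norm at most $N$.

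By (3.4), $\bar x$ remains a minimizer when we add $f_i/M$ for each active inequality. The first order condition for this new function proves (a).

Let $I$ index the equations and the active inequalities. Let $f_I$ be $f$ with its other components replaced by zero. Fix any multiplier $y$ with $|y|\le20N$, and put

$$
A=\nabla f_I(\bar x),\qquad Q(\xi)=\nabla^2f_I(\bar x)(\xi,\xi),\qquad H=\nabla_x^2L_0(\bar x,y).
$$

Suppose $x=\bar x+d$ with $|d|\le1/(4N^2)$. By the clearance assumption, $x\in S$, the inactive inequalities hold at $x$, and $B(x)=\nabla f_I(x)$. Expanding $L_0(\cdot,y)$ about $\bar x$ gives, for such $x$,

$$
e(x)\le\tfrac12d\cdot Hd+O\bigl(|d|^{2+\alpha}+|f_I(x)|\bigr). \tag{3.6}
$$

*Step 3: dependence to second order.* We claim that

$$
w\cdot Q(\xi)=O(\eta)\quad\text{if }\ |w|=|\xi|=1,\quad|A^Tw|\le\lambda,\quad|A\xi|\le\theta. \tag{3.7}
$$

Take $x=\bar x+h\xi$. Then $f_I(x)=O(h^2)$, so $e(x)=O(h^2)$ by (3.6). By (3.3) and $h\le\tau$, the matrix $E=B_\tau(x)-B_\tau(\bar x)$ satisfies

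$$
E=O(h),\qquad E\xi=hQ(\xi)+O(h\eta).
$$

Since $B_\tau(\bar x)=A+O(\lambda)$, the lemma applies at $B_\tau(\bar x)$ with $\beta=O(1)$. Together with (3.5), it gives

$$
(w\cdot E\xi)^2=O\bigl(\lambda(\eta/\tau)h^2\bigr)=O(\eta^2h^2).
$$

This proves (3.7).

*Step 4: curvature.* We next show that

$$
\xi\cdot H\xi\ge1/M\quad\text{if }\ |\xi|=1,\quad|A\xi|\le\theta. \tag{3.8}
$$

Consider the span of the eigenvectors of $AA^T$ with eigenvalues at most $\lambda^2$. By (3.7), the component of $Q(\xi)$ in this span is $O(\eta)$. The orthogonal component can be written as $-A\zeta$ with $\zeta=O(1/\lambda)$. Put

$$
d=h\xi+\tfrac12h^2\zeta=h(\xi+O(\eta)).
$$

Because $h^\alpha\le\eta$, Taylor's formula gives

$$
f_I(\bar x+d)=hA\xi+\tfrac12h^2(A\zeta+Q(\xi))+O(h^2\eta)=O(h^2\eta).
$$

Comparing (3.4) with (3.6) at $\bar x+d$, we find

$$
h^2/M\le\tfrac12h^2\,\xi\cdot H\xi+O(h^2\eta).
$$

The choice of $\eta$ now yields (3.8).

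*Step 5: the global inequality.* Let $x=\bar x+d$ be any point of $S$, and let $z$ attain the minimum in (1.1). The signs of $y$ imply $y\cdot z\ge y\cdot f(x)$. We therefore have the two bounds

$$
L(x,y,r)-v\ge L_0(x,y)-v+r|z|^2, \tag{3.9}
$$

$$
L(x,y,r)-v\ge e(x)-21N|z|. \tag{3.10}
$$

Suppose that $L(x,y,r)-v<|d|^2/(4M)$. As $L_0(x,y)-v=O(|d|^2)$, inequality (3.9) shows that $d\ne0$ and $z=O(|d|/\sqrt r)$. From (3.10) and (3.4) we get $\frac34e(x)\le21N|z|$, so $e(x)=O(|d|/\sqrt r)$. A second use of (3.4) gives

$$
d=O(1/\sqrt r),\qquad|f_I(x)|\le|z|+Me(x)=O(|d|/\sqrt r).
$$

Hence $Ad=f_I(x)+O(|d|^2)=O(|d|/\sqrt r)$.

If $r\ge N^{C/\alpha}$ with $C$ large enough, then $|Ad|\le\theta|d|$. By (3.8) and (3.9),

$$
L(x,y,r)-v\ge\Bigl(\frac1{2M}-O(r^{-\alpha/2})\Bigr)|d|^2\ge\frac{|d|^2}{4M}.
$$

This contradiction proves (b). ∎

**COROLLARY 2.1.** *With probability at least $1-1/N$, inequality* (1.5) *holds for every optimal solution $\bar x$.*

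*Proof.* Apply Theorem 2 with $2^jN$ in place of $N$, for $j=0,1,\dots$. The exceptional probabilities add up to at most $1/N$. If the right side of (1.5) is finite, use the least $j$ with $2^jN\ge\max\{K^*,1/\rho(\bar x)\}$. ∎

**COROLLARY 2.2.** *For almost every $c$, if* (P) *has an optimal solution in the interior of $S$, then it is stable of degree 2 if and only if it is calm.*

*Proof.* Stability of degree 2 implies calmness by (1.4). For the converse, let $N\to\infty$ in Corollary 2.1. ∎

The role of the Hölder condition can already be seen in one variable.

*Example 1.* Let $n=m=1$, $k=0$, $u=0$, $S=\Omega=[-2,2]$ and $0<\varepsilon\le\frac1{10}$. Take

$$
f_0(x)=\tfrac12x^2-3\varepsilon^2\sin^2(x/\varepsilon),\qquad f_1(x)=\varepsilon^2\sin(x/\varepsilon).
$$

On $[-3,3]$ the first and second derivatives are at most 7 in absolute value, and (A) holds with $N=12\varepsilon^{-\alpha}$. An optimal solution $\bar x$ is a multiple of $\pi\varepsilon$ nearest to $c$, and its clearance is 1.

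Write $x=\bar x+\varepsilon t$ and $c=\bar x+\varepsilon\gamma$, so that $|\gamma|\le\pi/2$. The objective minus its optimal value is

$$
\varepsilon^2\bigl(\tfrac12t^2-\gamma t-3\sin^2t\bigr).
$$

The elementary inequality $|t-\sin t|\le t^2/\pi$ shows that this is at least $-5|f_1(x)|$. Thus $K^*\le5$.

On the other hand, $f_1$ takes opposite values at $t=\pm\pi/2$. Whatever $y$ is, the average of $L-p(0)$ at these two points is $\varepsilon^2(\pi^2/8-3)+r\varepsilon^4$. So for every $c$ in the unit interval about the origin,

$$
r^*\ge\varepsilon^{-2}=(N/12)^{2/\alpha}.
$$

The exponent in Theorem 2 therefore has the correct order in $\alpha$, and bounds on the first two derivatives alone give no estimate of $r^*$.

## 4. The active Jacobian and the multiplier method

When $u$ is fixed, the active gradients may be dependent for every $c$, since a constraint can simply be repeated. The next theorem says that, with high probability, any near dependence among them is an exact one.

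**THEOREM 3.** *After an increase in the constant defining $\kappa$, the following holds for all $c$ outside a set of probability at most $1/N$. If* (H) *is satisfied, then the conclusions of Theorem 2 hold, and every nonzero singular value of the Jacobian $A$ of the active constraints at $\bar x$ is at least $1/\kappa$.*

*Proof.* We retain the notation of the proof of Theorem 2, and put $\sigma=\theta^2$. Let $F$ be the set of $c\in[-\frac12,\frac12]^n$ for which (H), (3.4) and (3.5) hold, and for which $A$ has a singular value in $(0,\sigma)$. It suffices to show that $F$ has measure at most $1/(4N)$. We do this by placing many disjoint images of $F$ in a slightly enlarged cube.

Write $x(c)$ for the optimal solution. Adding two instances of (3.4) gives

$$
(c'-c)\cdot(x(c')-x(c))\ge(2/M)|x(c')-x(c)|^2\quad(c,c'\in F). \tag{4.1}
$$

In particular, $x(\cdot)$ has Lipschitz constant at most $M$ on $F$.

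Fix a dense sequence of unit vectors in $R^m$. For $c\in F$, let $\Pi$ be the orthogonal projection onto the range of $A$. Let $w$ be the first member of the sequence for which

$$
|A^Tw|<\sigma,\qquad|\Pi w|>\tfrac12.
$$

Such a member exists by the definition of $F$. Both $A$ and $w$ depend on $c$ only through $x(c)$. Define

$$
T_t(c)=c+tA^Tw,\qquad t=5Nj,\quad j=1,\dots,\lceil16N\rceil.
$$

We first show that $(c,t)\mapsto T_t(c)$ is one-to-one. Suppose $T_t(c)=T_{t'}(c')$, and use primes for the objects belonging to $c'$. Then $c'-c=O(\sigma)$, so $d=x(c')-x(c)$ is also $O(\sigma)$. Both solutions have clearance at least $1/N$, and hence they have the same active set $I$. As $f_I$ vanishes at both,

$$
Ad=-\tfrac12Q(d)+O(|d|^{2+\alpha}).
$$

It follows that $|Ad|\le\theta|d|$, and (3.7) then gives $w\cdot Ad=O(\eta|d|^2)$. In the same way, $w'\cdot A'd=O(\eta|d|^2)$. By (4.1),

$$
(2/M)|d|^2\le t\,w\cdot Ad-t'\,w'\cdot A'd=O(\eta|d|^2).
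$$

This forces $d=0$, so that $A'=A$ and $w'=w$.

Choose multipliers $y,y'$ of norm at most $N$ for $c,c'$. Then $A^T(y-y'+(t-t')w)=0$, and therefore

$$
|t-t'|\,|\Pi w|=|\Pi(y-y')|\le2N.
$$

Thus $|t-t'|<5N$, which implies $t=t'$ and $c=c'$.

Next we estimate the Jacobian of $T_t$. Split $F$ into countably many Borel pieces on which $I$ and $w$ are constant. On each piece,

$$
T_t(c)=c+t\nabla(w\cdot f_I)(x(c))
$$

is Lipschitz, and $f_I(x(c))=0$. At almost every point of the piece, the derivative $J$ of a Lipschitz extension of $x(\cdot)$ satisfies

$$
AJ=0,\qquad J+J^T\text{ is positive semidefinite},\qquad\|J\|\le M.
$$

Let $P$ be the orthogonal projection onto $\ker A$, so that $J=PJ$. If $Pa=0$, then $J^Ta=0$ and $a\cdot(J+J^T)a=0$, whence $Ja=0$. Consequently $J=PJP$.

Put $W=\nabla^2(w\cdot f_I)(x(c))$. By (3.7), the symmetric matrix $PWP$ is $O(\eta)$. Hence

$$
\det\nabla T_t=\det(\mathrm{Id}+tWJ)=\det(\mathrm{Id}+tPWPJ)\ge\tfrac12.
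$$

By the area formula, each of the disjoint sets $T_t(F)$ has at least half the measure of $F$. They all lie in a cube of side $1+O(\sigma)$, whose volume is at most 2. There are at least $16N$ of them, so the measure of $F$ is at most $1/(4N)$. ∎

For equality constraints, the multiplier method of Hestenes and Powell is

$$
x^j\in\operatorname*{argmin}_{x\in S}L(x,y^j,r),\qquad y^{j+1}=y^j+2r(f(x^j)-u). \tag{4.2}
$$

Its local linear convergence under second order sufficiency is well known [2], and holds without a constraint qualification [12]. The contraction argument below follows the same pattern. Theorems 2 and 3 make it global, remove the second order hypothesis, and bound the parameter.

**THEOREM 4.** *Let $k=0$, and let $c$ lie outside the exceptional set of Theorem 3. Suppose* (H) *holds, $|y^0|\le N$ and $r\ge3000N^4\kappa^3$. Let $Y$ be the set of multipliers at $\bar x$. Then every sequence generated by* (4.2) *satisfies*

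$$
\operatorname{dist}(y^{j+1},Y)\le\tfrac12\operatorname{dist}(y^j,Y),\qquad|x^j-\bar x|\le2^{-j}, \tag{4.3}
$$

*and $y^j$ converges to a point of $Y$.*

*Proof.* Put $\Delta_j=\operatorname{dist}(y^j,Y)$. Some multiplier has norm at most $N$, so $\Delta_0\le2N$. We prove by induction that

$$
|y^{j+1}-y^j|\le4\Delta_j,\qquad\Delta_{j+1}\le\tfrac12\Delta_j. \tag{4.4}
$$

If (4.4) holds for the earlier indices, then $\Delta_j\le2^{1-j}N$ and $|y^j|\le17N$. The point $\bar y\in Y$ nearest to $y^j$ thus has norm at most $19N$.

Let $d=x^j-\bar x$ and $z=f(x^j)-u$. We have $L(x^j,y^j,r)\le L(\bar x,y^j,r)=p(u)$. Subtracting (3.1), written for the pair $(\bar y,\kappa)$, gives

$$
|d|^2/\kappa+(r-\kappa)|z|^2\le\Delta_j|z|.
$$

Therefore

$$
|z|\le2\Delta_j/r,\qquad|d|\le(2\kappa/r)^{1/2}\Delta_j. \tag{4.5}
$$

This proves the first half of (4.4), and summing the steps gives $|y^{j+1}|\le17N$. It also shows that $|d|<2^{-j}/N$.

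In particular $x^j$ is interior to $S$, so $\nabla_xL_0(x^j,y^{j+1})=0$. The Hessian of $L_0(\cdot,y^{j+1})$ has norm at most $18N^2$. Since $Y=\bar y+\ker A^T$, Theorem 3 and (4.5) yield

$$
\Delta_{j+1}\le\kappa|A^T(y^{j+1}-\bar y)|=\kappa|\nabla_xL_0(\bar x,y^{j+1})|\le18N^2\kappa|d|\le\tfrac12\Delta_j.
$$

This completes the induction, and (4.4) implies that $y^j$ converges to a point of $Y$. ∎

*Remark.* Calmness is necessary for such behavior. If $y^j\to\bar y$ and $x^j$ tends to an optimal solution, then passing to the limit in (4.2) shows that $(\bar y,r)$ satisfies (1.2). Hence $K^*\le|\bar y|+2N\sqrt r$. Theorem 4 counts global minimizations of $L$; it does not estimate the cost of carrying them out.

## 5. Inequality constraints and random right sides

In the qualitative theory of [17], equations and inequalities are handled alike. For the size of $r^*$ they behave differently, as we now show using a Klee–Minty cube [14].

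*Example 2.* Let $S=[-2,2]^n$ and $f_0(x)=-10\sum_jx_j-\frac18|x|^2$. With the convention $x_0=0$, impose the $2n$ inequalities

$$
\tfrac32x_{j-1}\le x_j\le4^{j-n}-\tfrac32x_{j-1}\qquad(j=1,\dots,n).
$$

Assumption (A) holds with $N=20n$. Feasible points satisfy $0\le x_j\le4^{j-n}$, so the two inequalities of a pair are never both active. At each vertex, exactly one from each pair is active, and every such choice defines a vertex.

We claim that $K^*\le12\sqrt{2n}\le N$ for every $c\in[-\frac12,\frac12]^n$. Let $\hat x$ minimize over $S$ the objective plus 12 times the sum of the violations. By concavity, $\hat x$ is still a minimizer when the objective is replaced by its linearization at $\hat x$. The gradient $b$ of the objective at $\hat x$ lies in $[-11,-9]^n$. Define

$$
t_n=b_n,\qquad t_j=b_j+\tfrac32|t_{j+1}|.
$$

Then $|t_j|\le11$ by backward induction, and

$$
b\cdot x=\text{const}+\sum_j|t_j|s_j(x).
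$$

Here $s_j$ is the slack of the lower inequality of pair $j$ if $t_j\ge0$, and of the upper one otherwise. Comparison with the vertex where all $s_j$ vanish shows that $\hat x$ is feasible. This proves the claim.

By strict concavity, an optimal solution $\bar x$ is a vertex. There is a direction $\xi$ with $\xi_1=1$ that preserves the active constraints of pairs $2,\dots,n$, and it has $|\xi_n|=(3/2)^{n-1}$. For small $t$ and any $y$, the average of $L(\bar x\pm t\xi,y,r)$ is at most $p(u)-t^2|\xi|^2/8+rt^2$. Consequently, for every $c$ in the cube,

$$
r^*\ge\tfrac18(9/4)^{n-1}.
$$

The only part of (H) that can fail here is the lower bound on the inactive slacks.

For the rest of this section, let $u$ be uniformly distributed on $[-\frac12,\frac12]^m$, independently of $c$. We first obtain, under (H), a polynomial form of the Spingarn–Rockafellar theorem at the global solution.

**THEOREM 5.** *For all $(c,u)$ outside a set of probability at most $1/N$, condition* (H) *implies the following. The active gradients at $\bar x$ are linearly independent, and their matrix has least singular value at least $1/\kappa$. The unique multiplier $y$ has $y_i\ge1/\kappa$ for every active inequality. Moreover,*

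$$
\xi\cdot\nabla_x^2L_0(\bar x,y)\xi\ge|\xi|^2/\kappa\quad\text{whenever }A\xi=0.
$$

*Proof.* In view of Theorems 2 and 3 and (3.8), only linear independence remains to be proved. Fix $c$, and consider a $u$ for which (H) and the conclusions of Theorem 2 hold. Suppose $A^Tw=0$ for some $w\ne0$ supported on the active set.

Take $y$ from Theorem 2(a). For small $s>0$, both $y+sw$ and $y-sw$ are multipliers, so both satisfy (1.2) with $r=\kappa$. Choose $i$ with $w_i\ne0$, and a rational number $q$ strictly between $y_i-sw_i$ and $y_i+sw_i$. If $e_i$ is the $i$th coordinate vector, then $p(u+te_i)+qt$ has a strict local minimum at $t=0$.

A function of one variable has only countably many strict local minima. For each $i$ and $q$, the vectors $u$ in question therefore meet every line parallel to $e_i$ in a countable set. By Fubini's theorem they form a null set. ∎

When all constraints are inequalities, a random right side makes the calmness assumption unnecessary. The first assertion below is a quantitative form of this observation of Clarke [6]. The second says that small slacks do force a large parameter.

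**THEOREM 6.** *Let $k=m$. For all $(c,u)$ outside a set of probability at most $3/N$, if* (P) *is feasible, then $K^*\le4N^5$, and every nonzero slack at an optimal solution is at least*

$$
10^{-4}N^{-7}(1+r^*)^{-3}. \tag{5.1}
$$

*Proof.* Fix $c$, put $K=4N^4$, and define

$$
V(u)=\min_{x\in S}\Bigl\{f_0(x)-c\cdot x+K\sum_i\max\{0,f_i(x)-u_i\}\Bigr\}.
$$

Let $W(u)$ be the smaller of $V(u)$ and the maximum of the objective on $S$. Then $W$ is Lipschitz and nonincreasing, and its oscillation is at most $4N^2$.

If (P) is feasible and $V(u)<p(u)$, a minimizer defining $V(u)$ violates some constraint $i$. Hence $W(u+se_i)\le W(u)-Ks$ for small $s>0$. On a line parallel to $e_i$, this can occur only on a set of length at most $4N^2/K$. Outside probability $4N^2m/K\le1/N$, feasibility therefore implies $V(u)=p(u)$, and so $K^*\le K\sqrt m\le4N^5$.

For the second assertion, fix $R\ge1$, $\varepsilon>0$ and $0<\delta<1$, and put $M=10N^4/\delta$. For each feasible $u$, apply Corollary 1.1 on the feasible set, with

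$$
\varphi=f_0,\qquad G=f-u,\qquad\omega(z)=\sum_i(z_i^2+\varepsilon^2)^{1/2}.
$$

Suppose constraint $i$ has slack at most $\varepsilon$ at $\bar x$, and slack $s\ge10\varepsilon$ at a feasible point $x$. Then

$$
D_\omega(G(x),G(\bar x))\ge s-\sqrt2\,\varepsilon-s/\sqrt2\ge s/10.
$$

Outside probability $\delta$, every constraint with slack at most $\varepsilon$ at $\bar x$ thus satisfies

$$
p(u-se_i)\ge p(u)+s/(10M)\quad\text{for all }s\ge10\varepsilon. \tag{5.2}
$$

For fixed $c$, let $U_i$ be the set of $u$ for which (5.2) holds, $r^*<R$, and constraint $i$ is inactive at an optimal solution. Suppose that $u$ and $u'=u-se_i$ both lie in $U_i$, with $s\ge10\varepsilon$. A slight tightening of constraint $i$ leaves $p(u')$ unchanged, so any pair satisfying (1.2) at $u'$ has $y_i\le0$. It follows that $p(u)\ge p(u')-Rs^2$. Together with (5.2), this gives $s\ge1/(10MR)$.

Divide a unit segment parallel to $e_i$ into at most $11MR$ intervals shorter than $1/(10MR)$. Within each of them, $U_i$ has diameter at most $10\varepsilon$. The probability that $r^*<R$ and some optimal slack lies in $(0,\varepsilon]$ is therefore at most

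$$
\delta+110\,mMR\varepsilon.
$$

Now take $R=2^j$, $\delta=2^{-j}/N$ and $\varepsilon=8^{-j}/(1100N^7)$, for $j=1,2,\dots$. These probabilities add up to at most $2/N$. If $r^*$ is finite, the least $j\ge1$ with $2^j>r^*$ satisfies $2^j\le2(1+r^*)$, and (5.1) follows. If $r^*$ is infinite, there is nothing to prove. ∎

*Remark.* For fixed $\alpha$, under (A), and for optimal solutions at distance at least $1/N$ from the complement of $S$, the results combine as follows. *With equality constraints and any fixed right side, the size $R^*$ of the smallest saddle-point pair and the modulus of calmness $K^*$ bound each other polynomially, with high probability. With inequality constraints alone and a random right side, the same is true of the penalty threshold $r^*$ and the reciprocal clearance $1/\rho(\bar x)$.* In both statements the polynomials also involve $N$. We do not assert that $K^*$ in the first case, or $1/\rho(\bar x)$ in the second, is itself polynomial in $N$.
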